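# The Value of the Randomised Twist: States versus Coin Tosses in Hop-proof Mining Pools

Claude

*Autonomous unpublished manuscript*

## Abstract

"Randomised pay-per-last-$N$-shares" (RPPLNS) replaces the queue of a PPLNS mining pool by a bag with random evictions. For a fixed number $m$ of miners, this reduces the number of states of a running pool from $m^N$ to $\Theta(N^{m-1})$. We determine how much of this saving requires randomness, in the usual regime where $N$ is at most a constant times the number of shares per block. We consider budget-balanced pools that are hop-proof against adaptive changes of hash power and give no honest miner a larger long-run reward variance than RPPLNS. If such a pool may randomise in at most a fraction $\rho$ of its turns, the least number of states it can have is
$$\Theta\Big(N^{m-1}\min\big\{1/\rho,\;N^{(m-1)/(2m)}\big\}\Big).$$
In particular, the best deterministic pool for two miners has $\Theta(N^{5/4})$ states. For every fixed $m\ge2$, randomisation saves a polynomial factor of order less than $\sqrt N$.

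## 1 Introduction

A Bitcoin miner working alone is paid rarely. Miners therefore form pools and report partial proofs of work, called shares, to an operator who uses them to divide each block reward. Among the things one may ask of the operator's rule are the following:

1. Budget balance: every block reward is handed out in full.
2. Robustness to pool hopping: shares earn their fair expected value, however miners time their participation.
3. Variance reduction: miners bear little risk beyond the luck of the pool as a whole.
4. Simplicity: the rule has few states and seldom needs fresh randomness, which miners must either trust or verify.

"Pay-per-last-$N$-shares" (PPLNS) keeps the last $N$ shares in a queue and pays them equally. It is deterministic, and with $m$ miners it has $m^N$ states. Lazos, Marmolejo-Cossío, Zhou and Katz [7] proposed RPPLNS, which evicts a random share instead of the oldest one. They showed that it has $O(N^m)$ states for fixed $m$. Only $\binom{N+m-1}{m-1}=\Theta(N^{m-1})$ of these remain in use once the bag is full.

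This compares two particular protocols. It leaves open whether some other deterministic pool could be as small as RPPLNS, and whether a random choice is needed for every share.

**Our Contributions.** We answer both questions up to constant factors. Fix $m\ge2$ and $\kappa>0$. Suppose that a share is a block with probability $1/D$, where $D\ge3$, and that $N\le\kappa D$. The typical setting in [7] is $N=2D$.

Consider budget-balanced pools that are hop-proof against adaptive schedules and give no honest miner a larger long-run variance than RPPLNS. Among those that randomise in at most a fraction $\rho\in[0,1]$ of turns, the least number of states is
$$\Theta\Big(N^{m-1}\min\big\{1/\rho,\;N^{(m-1)/(2m)}\big\}\Big),\tag{1}$$
with constants depending on $m$ and $\kappa$, and with $1/0=\infty$.

The upper bound comes from two protocols. The *lazy pool* performs the evictions of RPPLNS in batches. The *Farey pool* is deterministic and pays miners in proportions that have a small common denominator. It gives every miner, however small, at most the variance of PPLNS. The lower bound covers all finite-state pools in our model, including those that treat blocks differently from other shares. We make no claims about incentives to hoard shares or blocks.

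### 1.1 Structure of the Paper

Section 2 gives the model and the two protocols. Section 3 proves their properties, which yield the upper bound in (1). Section 4 proves the lower bound, and Section 5 discusses open questions.

### 1.2 Related Work

Rosenfeld [11] surveys pool protocols and pool hopping. His shift-PPLNS groups shares into shifts and remains hop-proof without storing each share, which already indicates that exponentially many states are avoidable. Later work studies incentive compatibility [13], miner welfare [6], axioms for reward sharing [3] and power-adjusting attacks [5]. We follow the state-machine framework of [7]. We know of no earlier separation between the state spaces of optimal deterministic and randomised pools.

With two miners, RPPLNS is Samaniego's machine for estimating the bias of a coin [12], which Leighton and Rivest proved optimal up to a constant [8]. Berg, Ordentlich and Shayevitz showed that deterministic estimators attain the same order of error [2]. By (1), a polynomial gap appears in the pool setting, where hop-proofness is also required.

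The closest precedent for our exponent is in the prediction of individual binary sequences. Meron and Feder [10] placed the square-loss regret of deterministic $K$-state predictors between orders $K^{-4/5}$ and $K^{-2/3}$ (see [4] for real-valued sequences). Their lower exponent corresponds to ours at $m=2$. We owe to that line of work the link between short cycles of a deterministic machine and fractions with small denominators. Regret is measured on a worst-case sequence, whereas our lower bound has to exploit variance under random, honest mining.

Our proofs use Marklof's tail bound for smallest denominators [9] and the equal-volume partitions of Aurenhammer, Hoffmann and Aronov [1]. We apply the latter in the manner of the Alexandrov–Bakelman–Pucci estimate.

## 2 Pools as State Machines

Throughout, $d=m-1$, the vectors $e_i$ are the standard basis of $\mathbb R^m$, and $|\cdot|$ is the Euclidean norm. The positive constants $c$ and $C$ depend only on $m$ and $\kappa$, and may change from line to line.

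### 2.1 Pool Basics

**Shares and Blocks.** In turn $t$, miner $i_t\in[m]$ reports one share. Independently, this share is a block with probability $1/D$, and $B_t$ is the indicator of that event. The pool receives the message $\mathsf{block}_{i_t}$ or $\mathsf{share}_{i_t}$ accordingly. Like PPLNS and RPPLNS, our pools ignore mining outside the pool.

**States and Payments.** A pool has a finite state set $S$. For each state and message it specifies a distribution for the next state. Each state $s$ has a payment vector $P(s)$, which is a probability vector on $[m]$, so all pools are budget balanced. Let $s_t$ be the state after turn $t$, and write $P_t=P(s_t)$. After $n$ turns, miner $j$ has earned
$$R_j(n)=\sum_{t\le n}B_tP_{t,j}.$$
We disregard start-up, so PPLNS and RPPLNS begin with a full queue or bag.

**Pool Hopping.** A *schedule* chooses each $i_t$, possibly at random, as a function of the earlier states and messages. It models miners who adjust their hash power while watching the pool. Let $n_j$ be the number of shares of miner $j$ in the first $n$ turns. A pool is *hop-proof* if
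$$\mathbb E R_j(n)=\mathbb E n_j/D+o(n)$$
for every initial state, schedule and miner. This asymptotic condition suffices for our lower bound. Our constructions satisfy an exact version.

**Variance.** Under *honest mining* with hash distribution $p$, the owners $i_t$ are independent with law $p$. We write $\zeta_t=e_{i_t}-p$. The *long-run variance* of miner $j$ is
$$\sigma_j^2=\limsup_{n\to\infty}\frac1n\,\mathbb E\big(R_j(n)-np_j/D\big)^2,$$
maximised over initial states. The variance in [7] is that of the lifetime reward from a single turn. We use accumulated rewards instead, so that correlations between shares paid by the same block are counted. One pool is *no riskier* than another if its $\sigma_j^2$ is no larger for every $p$ and $j$.

**Coin Rate.** A turn is *randomised* if the distribution from which its new state is drawn is not a point mass. A pool has *coin rate* at most $\rho$ if, under honest mining with any $p$ and any initial state, the long-run expected fraction of randomised turns is at most $\rho$. A randomised turn may use any number of random bits.

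### 2.2 Balances

A hop-proof pool implicitly records how much it owes each miner. For a function $V:S\to\mathbb R^m$, write $V_t=V(s_t)$ and
$$\Delta_t=V_t-V_{t-1}+DB_tP_t-e_{i_t}.$$
We call $V$ a *balance* if $\mathbb E[\Delta_t\mid s_{t-1}=s,\,i_t=i]=0$ for all $s$ and $i$. We write $\overline{\mathbb E}$ for the limiting time average of expectations.

**Lemma 1.** *A pool with a balance is hop-proof. More precisely, under every schedule,*
$$D\,\mathbb E R_j(n)=\mathbb E n_j+V_{0,j}-\mathbb E V_{n,j},\tag{2}$$
*and under honest mining,*
$$D^2\sigma_j^2=p_j(1-p_j)+\overline{\mathbb E}\,\Delta_{t,j}^2.\tag{3}$$
*Conversely, a hop-proof pool in which every state can reach every other has a balance with $\sum_jV(s)_j$ independent of $s$.*

*Proof.* Summing $\mathbb E\Delta_t=0$ gives (2). Under honest mining, $DR_j(n)-np_j$ differs by a bounded amount from the martingale $\sum_{t\le n}(\zeta_{t,j}+\Delta_{t,j})$. Since $\zeta_t$ and $\Delta_t$ are uncorrelated, (3) follows.

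For the converse, let $g(s,i)=\mathbb E[DB_tP_t-e_i\mid s_{t-1}=s,\,i_t=i]$. With uniformly random owners the states form an irreducible Markov chain, and $g$ has stationary mean zero by hop-proofness. Hence the Poisson equation
$$V(s)=\frac1m\sum_i\big(g(s,i)+\mathbb E[V_t\mid s_{t-1}=s,\,i_t=i]\big)$$
has a solution. For this $V$, the vectors $\delta(s,i)=\mathbb E[\Delta_t\mid s,i]$ sum to zero over $i$.

Suppose that $\delta(s^*,i^*)\ne0$. Change the uniform schedule at $s^*$ only, so that it picks $i^*$ with probability $1/2$ and a uniform owner otherwise. The chain remains irreducible, so $\sum_{t\le n}\mathbb E\Delta_t$ grows linearly in $n$. This contradicts hop-proofness, and so $V$ is a balance. Finally, the coordinates of $g$ sum to zero. Thus $\sum_jV(s)_j$ is harmonic for an irreducible finite chain, and is constant. ∎

Suppose now that a pool makes the same transitions on $\mathsf{share}_i$ and $\mathsf{block}_i$. Put
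$$\eta_t=V_t+P_t-V_{t-1}-e_{i_t}.$$
Then $\Delta_t=\eta_t+(DB_t-1)P_t$, and $B_t$ is independent of $(\eta_t,P_t)$. So $V$ is a balance whenever $\eta_t$ has conditional mean zero. In that case $\overline{\mathbb E}P_t=p$, and (3) becomes
$$D^2\sigma_j^2=(D-1)p_j^2+p_j(1-p_j)+\overline{\mathbb E}\,\eta_{t,j}^2+(D-1)\,\overline{\mathbb E}(P_{t,j}-p_j)^2.\tag{4}$$

In PPLNS, give the $k$-th newest share a balance of $(N-k)/N$. Then $\eta_t=0$. In RPPLNS, give each share in the bag a balance of $(N-1)/N$. Then $-\eta_{t,j}$ is the centred indicator that miner $j$ loses a share. In both protocols $NP_{t,j}$ is asymptotically $\mathrm{Bin}(N,p_j)$. Therefore
$$D^2\sigma_j^2=(D-1)p_j^2+p_j(1-p_j)\cdot\begin{cases}1+(D-1)/N&\text{for PPLNS},\\ 2+(D-2)/N&\text{for RPPLNS}.\end{cases}\tag{5}$$
The first term is the miner's portion of the pool's own luck. Note that PPLNS is no riskier than RPPLNS.

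### 2.3 The Lazy Pool

The lazy pool lets its bag grow and occasionally trims it. Batching alone would favour shares that arrive just after a trim, so later shares receive a small bonus if they are blocks.

The parameters are positive integers $L$ and $\tau$. A state is a bag of $L+k$ shares, where $1\le k\le\tau$, with the newest share marked. When a share arrives and $k=\tau$, the pool first evicts a uniformly random set of $\tau$ shares. In every case it then adds the new share.

In a state with $L+k$ shares, the payment vector gives $k/(L+k)$ to the newest share. The remainder is divided equally among the other shares.

### 2.4 The Farey Pool

The Farey pool maintains a vector $V\ge0$ whose coordinates sum to $L$. In every turn it updates
$$V_t=V_{t-1}+e_{i_t}-P_t.\tag{6}$$
We would like to pay $V/L$, but $V$ would then take infinitely many values. Instead we pay a nearby vector with a small denominator $q$ for $q$ consecutive turns, after which $V$ is integral again.

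Let $L$ be a multiple of $4$ that is sufficiently large in terms of $m$, and let $\lambda=\ln^2L$.

**Cells.** An integral value $x$ of $V$ is a *bag*. Its *leader* is the first miner with the largest $x_j$, and the other $d$ miners are *followers*. The *cell* of $x$ consists of the leader's identity and the numbers $k_j=\lfloor\sqrt{x_j}\rfloor$ for the followers. A cell is *inner* if all $k_j>L^{0.1}$, and *outer* otherwise.

**Rates.** For each cell, consider vectors $r$ with coordinate sum $1$ such that, for every follower,
$$r_j=0\ \text{ if }k_j=0,\qquad k_j^2\le Lr_j\le(k_j+1)^2\ \text{ if }k_j\ge1.$$
Let $q$ be the least positive integer for which some such $r$ has $qr\in\mathbb Z^m$, and fix this $r$.

One of any two consecutive squares is divisible by $4$, so $q\le L/4$. In an inner cell each follower's $r_j$ may range over an interval of length at least $2L^{-0.9}$, so $q\le L^{0.9}$. For every bag $x$ in the cell and every miner $j$,
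$$x_j/4\le Lr_j\le4x_j,\qquad |Lr_j-x_j|\le3m\sqrt{x_j}.\tag{7}$$
For followers this is immediate, with $3$ in place of $3m$. For the leader it follows by summing over the followers and using $x_j\ge L/m$. In particular, $r$ is a probability vector.

**Windows.** The *window* of a cell is the set of $V$ with $|V_j-k_j^2|\le w_j$ for all followers. Here $w_j=3k_j$ in an inner cell and $w_j=\lambda^3(k_j+1)$ in an outer cell. The window contains every bag of the cell, since $|x_j-k_j^2|\le2k_j$.

**Epochs.** An epoch starts from a bag and uses the $q$, $r$ and window of that bag's cell.

- It performs *regular* turns with payment vector $r$. After $q$ of them, $V$ is integral and the epoch ends.
- If $V$ leaves the window after an earlier regular turn, the epoch is *aborted*. Let $\varphi$ be the vector of fractional parts of $V$, and let $h=\sum_j\varphi_j\in\{0,\dots,m-1\}$. The pool performs $h$ *flush* turns with payment vector $\varphi/h$. Then $V$ is integral and the epoch ends.

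By (7) we have $qr_j\le x_j$, and a flush removes only fractional parts. So $V$ stays non-negative. Each epoch has at least one regular turn, at most $m-1$ flush turns, and at most $L/4+m$ turns in total.

**States.** Before a regular turn, the *configuration* consists of the cell, the number $\ell<q$ of regular turns already made in the epoch, and $V$. A state records the configuration before the latest regular turn, together with the owners of the at most $m$ shares reported since that configuration. This determines $V$, the latest payment vector and all transitions. We keep only the states that can occur in an epoch started from a bag.

## 3 Properties of the Two Pools

### 3.1 The Lazy Pool

**Theorem 1.** *Let $D\ge3$, $L=4N$ and $1\le\tau\le\sqrt L$. The lazy pool is hop-proof, has coin rate at most $1/\tau$ and has $O(\tau N^{d})$ states. It is no riskier than RPPLNS with parameter $N$.*

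*Proof.* The coin rate and the number of states are clear from the definition. Give each share in a bag of size $L+k$ the balance $L/(L+k)$. For the newest share, balance plus payment equals $1$. For each older share, it equals $L/(L+k-1)$.

If $k\ge2$, the latter is the share's previous balance, so $\eta_t=0$. If $k=1$, it equals $1$, and the share survived the trim with probability $L/(L+\tau)$, which was its previous balance. Thus $\eta_t$ has conditional mean zero, and Lemma 1 applies.

Evictions ignore ownership. So under honest mining, once the initial shares have left, the owners in the bag are independent with law $p$. At a trim, $\eta_{t,j}$ is a centred hypergeometric variable. Its variance is at most $\tau\hat p(1-\hat p)$, where $\hat p$ is miner $j$'s fraction of the bag. By concavity, $\overline{\mathbb E}\eta_{t,j}^2\le p_j(1-p_j)$. Also,
$$\overline{\mathbb E}(P_{t,j}-p_j)^2\le p_j(1-p_j)\Big(\frac{\tau^2}{L^2}+\frac1L\Big)\le\frac{p_j(1-p_j)}{2N}.$$
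Since $(D-1)/2\le D-2$, comparing (4) with (5) finishes the proof. ∎

Every share is eventually evicted, so its expected lifetime reward is exactly $1/D$.

### 3.2 Robustness of the Farey Pool to Pool-hopping

**Theorem 2.** *The Farey pool is hop-proof. If miner $j$ reports no share in the $L^2$ turns ending with turn $t$, then $V_{t,j}=P_{t,j}=0$.*

*Proof.* Equation (6) says that $\eta_t=0$, so $V$ is a balance. Consider an epoch in which $j$ reports nothing. If it starts with $x_j\ge1$, then $r_j>0$, so $V_j$ decreases by a positive integer over the epoch. If it starts with $x_j=0$, then $j$ has balance and payment zero throughout. The claim follows because $x_j\le L$ and $(L+1)(L/4+m)<L^2$. ∎

By (2), a miner who leaves after turn $n$ while the pool continues has expected lifetime reward exactly $(V_{0,j}+\mathbb En_j)/D$. This is the same form of guarantee that [7, Theorem 3] gives for RPPLNS.

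### 3.3 State Space of the Farey Pool

For $y\in[0,1]^d$ and $0<\delta\le1$, let $q_\delta(y)$ be the least $q\ge1$ such that $y+[0,\delta]^d$ meets $q^{-1}\mathbb Z^d$. Marklof [9, inequality (2.17)] shows that, for all $u>0$,
$$\operatorname{vol}\{y\in[0,1]^d:q_\delta(y)>u\}\le C\delta^{-d}u^{-(d+1)}.$$
Let $\Omega\subseteq[0,1]^d$ have positive volume. Integrate this tail bound above $u=(\delta^d\operatorname{vol}\Omega)^{-1/m}$, and use the trivial bound $\operatorname{vol}\Omega$ below that point. This gives
$$\int_\Omega q_\delta(y)\,dy\le C\Big(\frac{\operatorname{vol}\Omega}{\delta}\Big)^{d/m}.\tag{8}$$

**Theorem 3.** *The Farey pool has $O(L^{d+d/(2m)})$ states.*

*Proof.* In a configuration, $V$ lies in the window and $V+\ell r$ is integral. So the number of states is at most
$$C\sum_{\text{cells}}q\prod_{\text{followers }j}(2w_j+1).$$
Over outer cells, the sum of $\prod_j(k_j+1)$ is $O(L^{0.2}L^{d-1})$. Since $q\le L$, these cells contribute $O(\lambda^{3d}L^{d+0.2})$. This is within the claimed bound, because $d/(2m)\ge1/4$.

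Now fix a leader and a power of two $U\le\sqrt L$, and consider the inner cells with $U\le\min_jk_j<2U$. Associate with each of them the box
$$\prod_j\big[k_j^2/L,\;(k_j^2+k_j)/L\big]\subseteq[0,1]^d.$$
These boxes are disjoint. Every point of their union $\Omega$ has a coordinate that is at most $4U^2/L$, so $\operatorname{vol}\Omega\le4dU^2/L$.

Let $\delta=U/L$. If $y$ lies in a cell's box, every point of $y+[0,\delta]^d$ is an allowed choice of follower rates for that cell. Hence $q\le q_\delta(y)$. By (8), the sum over these cells satisfies
$$\sum q\prod_jk_j\le L^d\int_\Omega q_\delta(y)\,dy\le CL^dU^{d/m}.$$
Summing over $U$ and over leaders proves the theorem. ∎

### 3.4 Variance Reduction in the Farey Pool

We first bound how far the rates can stray from $p$. We then show that aborts are too rare to matter. Fix $p$ and assume honest mining. After discarding fewer than $L$ turns, we may assume that an epoch starts at turn $1$.

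Fix a miner $j$, and put $b=\sqrt{Lp_j}$ and $\gamma=e^{-1/(4m)}$. For a turn $t$ and an integer $\nu\ge0$, let $I_\nu$ be the set of turns in $(t-(\nu+1)L,\;t-\nu L]$. Define
$$M_\nu=\max_{\text{intervals }I\subseteq I_\nu}\Big|\sum_{s\in I}\zeta_{s,j}\Big|,\qquad A_\nu=\sum_{\text{flush turns }s\in I_\nu}|P_{s,j}-p_j|.$$
Both are at most $L$.

**Lemma 2.** *Suppose the epoch containing turn $t$ starts from bag $x$ and has rate $r$. Then, for every sequence of owners,*
$$|x_j-Lp_j|+L|r_j-p_j|\le C\Big(b+L\gamma^{t/L}+\sum_{\nu\ge0}\gamma^\nu(M_\nu+A_\nu)\Big).$$

*Proof.* For any epoch, write $y=x_j-Lp_j$ for the deviation of its starting bag. We claim that
$$L(r_j-p_j)=\theta y+\beta\quad\text{for some }\theta\in[1/4,4]\text{ and }|\beta|\le Cb.\tag{9}$$
If $b\le1$, use (7) to write $Lr_j=\theta x_j$. Then $\beta=(\theta-1)b^2$ works. If $b>1$, then (7) gives
$$|Lr_j-x_j|\le3m\big(b+\sqrt{|y|}\big)\le|y|/2+Cb,$$
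which also implies (9). It therefore suffices to bound $|y|$.

By (6) and (9), an epoch with $\ell$ regular turns changes $y$ to
$$(1-\theta\ell/L)\,y+\sum_s(\zeta_{s,j}-\alpha_s).$$
The sum is over the turns of the epoch, with $\alpha_s=\beta/L$ on regular turns and $\alpha_s=P_{s,j}-p_j$ on flush turns. The factor $1-\theta\ell/L$ lies in $[0,e^{-\ell/(4L)}]$.

Iterating from the initial deviation $y_0$, the deviation at the start of the current epoch is
$$W_0y_0+\sum_sW_s(\zeta_{s,j}-\alpha_s).$$
Here $s$ ranges over the turns before the current epoch, and $W_s$ is the product of the factors of the earlier epochs that begin after turn $s$. Those epochs contain at least $t-s-L$ turns, and at least a fraction $1/m$ of their turns are regular. So $W_s$ is non-decreasing in $s$, and $0\le W_s\le2\gamma^{(t-s)/L}$.

By summation by parts, the $\zeta$ terms in $I_\nu$ contribute at most $2\gamma^\nu M_\nu$ in absolute value. The $\alpha$ terms contribute at most $2\gamma^\nu(Cb+A_\nu)$. Since $|y_0|\le L$, the lemma follows. ∎

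Call a turn $t\ge L^2$ *calm* if, for every miner $j$ and every interval $I\subseteq(t-L^2,t]$ of at most $L$ turns,
$$\Big|\sum_{s\in I}\zeta_{s,j}\Big|\le\lambda\Big(\sqrt{|I|p_j}+1\Big).$$
By Bernstein's inequality, each of these at most $mL^3$ conditions fails with probability at most $2e^{-\lambda/2}$, even with $\lambda-1$ in place of $\lambda$ on the right. A single turn contributes at most $1$ to each sum. Hence turn $t$ fails to be calm with probability at most $L^{-10}$, and this remains true conditionally on the owner of any one turn.

**Lemma 3.** *Every calm turn is regular.*

*Proof.* Let $t$ be calm, and put $t_n=t-L^2+n(\lceil\lambda\rceil+2)L$. We prove the following by induction for integers $0\le n\le\log_2L$: every epoch that begins after turn $t_n$ and is aborted by turn $t$ has at least $2^n$ regular turns. The case $n=0$ is trivial.

Assume the statement for $n$, and let $g=L/2^n\ge1$. Suppose that an epoch begins at a turn $s>t_{n+1}$ and is aborted by turn $t$, after $\ell<2^{n+1}$ regular turns. We apply Lemma 2 at turn $s$ to an arbitrary follower $j$.

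For $\nu<\lambda$, calmness gives $M_\nu\le\lambda(b+1)$. For the same $\nu$, the flush turns in $I_\nu$ belong to aborted epochs that began after $t_n$. By induction there are at most $g+2$ such epochs, so $A_\nu\le m(g+2)$. The terms with $\nu\ge\lambda$ and the term $L\gamma^{s/L}$ total at most $CL\gamma^\lambda\le1$. Thus
$$|x_j-b^2|+L|r_j-p_j|\le C(\lambda b+\lambda+g).$$
Since $x_j<(k_j+1)^2$, solving for $b$ gives
$$b\le C(k_j+\lambda+\sqrt g),\qquad L|r_j-p_j|\le C(\lambda k_j+\lambda^2+g).$$
We have $g\ell/L<2$ and $\ell\le q\le L$. So, at the moment of the abort,
$$|V_j-x_j|\le\lambda\big(b\sqrt{\ell/L}+1\big)+\ell|r_j-p_j|\le C\big(\lambda k_j\sqrt{q/L}+\lambda^2\big).$$

In an inner cell this is at most $k_j$, because $q\le L^{0.9}$ and $k_j>L^{0.1}$. In an outer cell it is at most $C\lambda^2(k_j+1)$. In both cases $|V_j-k_j^2|\le w_j$ for large $L$. This holds for every follower, which contradicts the abort and completes the induction.

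Finally, take $n=\lfloor\log_2L\rfloor$. Then $2^n>L/4$, so no epoch beginning after $t_n$ is aborted by turn $t$. As $t_n\le t-L$, this includes the epoch containing $t$. ∎

**Theorem 4.** *For every $N$ there is an $L=O(N)$ such that, for all $D$, the Farey pool is no riskier than PPLNS with parameter $N$.*

*Proof.* Let $F_t=|P_{t,j}-p_j|$ if $t$ is a flush turn, and $F_t=0$ otherwise. For $t\ge L^2$, Theorem 2 shows that $P_{t,j}$ is at most the number of shares of $j$ in the last $L^2$ turns. Together with Lemma 3, this gives
$$\mathbb EF_t^2\le\mathbb E\big[(P_{t,j}+p_j)\mathbf 1\{t\text{ is not calm}\}\big]\le(L^2+1)\,p_jL^{-10}\le p_j/L.$$

If $I_\nu$ lies after turn $L^2$, it follows that $A_\nu$ has root mean square at most $b$. By Doob's inequality, $M_\nu$ has root mean square at most $4b$. The contributions of the other intervals to Lemma 2, and the term $L\gamma^{t/L}$, vanish as $t\to\infty$. Lemma 2 and Minkowski's inequality now give
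$$\limsup_{t\to\infty}\mathbb E(P_{t,j}-p_j)^2\le Cb^2/L^2+p_j/L\le Cp_j/L.$$

Since $P_{t,j}-p_j=-\sum_{k\ne j}(P_{t,k}-p_k)$, the left side is also at most $C(1-p_j)/L$. It is therefore at most $Cp_j(1-p_j)/L$. Choose $L\ge CN$, and compare (4), where $\eta_t=0$, with (5). ∎

This proves the upper bound in (1). If $1/\rho\le N^{d/(2m)}$, we use the lazy pool with $\tau=\lceil1/\rho\rceil\le2\sqrt N$. Otherwise we use the Farey pool.

## 4 A Matching Lower Bound

**Theorem 5.** *Let $m\ge2$, $D\ge3$ and $N\le\kappa D$. Suppose that a pool is hop-proof, has coin rate at most $\rho\in[0,1]$, and is no riskier than RPPLNS with parameter $N$. Then*
$$|S|\ge c\,N^{d}\min\big\{1/\rho,\;N^{d/(2m)}\big\}.$$

The proof occupies this section. Low variance forces the balance to move between blocks like a random walk with small drift, so its values spread over a large volume. Between coin tosses, its fractional part rotates by roughly $-p$ in each turn, so its values are also densely packed. Finally, distant values of $p$ need different states.

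The hypotheses are inherited by any minimal closed set of states. We may therefore assume that every state can reach every other, and take the balance $V$ from Lemma 1. Its values lie in a $d$-dimensional hyperplane. By decreasing $c$, we may also assume that $N$, and hence $D$, is large.

### 4.1 Low Variance Forces Small Drift

Define
$$Q(s,i)=-\mathbb E[\Delta_t\mid s_{t-1}=s,\ i_t=i,\ B_t=0],$$
and write $Q_t=Q(s_{t-1},i_t)$ and $\xi_t=\Delta_t-(DB_t-1)Q_t$. Since $V$ is a balance, $\mathbb E[\xi_t\mid s_{t-1},i_t,B_t]=0$. The coordinates of $\Delta_t$ sum to $DB_t-1$, so those of $Q_t$ sum to $1$. The function $Q$ does not depend on $p$.

Let $\mathcal P$ be the set of hash distributions with all $p_j\ge1/(2m)$. Fix $p\in\mathcal P$, and run honest mining from the stationary distribution $\pi$. On a turn without a block,
$$V_t-V_{t-1}=\zeta_t+(p-Q_t)+\xi_t.\tag{10}$$
If the turn is not randomised, then $\xi_t=0$.

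We have $\mathbb E\Delta_{t,j}^2=(D-1)\mathbb EQ_{t,j}^2+\mathbb E\xi_{t,j}^2$. Comparing (3) with (5) gives
$$(D-1)\big(\mathbb EQ_{t,j}^2-p_j^2\big)+\mathbb E\xi_{t,j}^2\le p_j\Big(1+\frac{D-1}N\Big).$$
Divide by $p_j$ and sum over $j$. Because $Q_t$ and $p$ both have coordinate sum $1$, we have $\sum_j(Q_{t,j}^2-p_j^2)/p_j=\sum_j(Q_{t,j}-p_j)^2/p_j$. Hence
$$\mathbb E|Q_t-p|^2\le\varepsilon^2,\qquad\mathbb E|\xi_t|^2\le D\varepsilon^2,\qquad\text{where }\varepsilon^2=\frac m{D-1}+\frac mN.\tag{11}$$
Note that $\varepsilon^2=\Theta(1/N)$ and $1/D\le\varepsilon^2\le1$.

### 4.2 Balances Are Spread Out

**Lemma 4.** *Let $\Lambda\ge1$. Suppose that $J$ balls of radius $\Lambda$ in the hyperplane together contain $V(s)$ with $\pi$-probability at least $1/2$. Then $J\Lambda^d\ge c\,\varepsilon^{-d}$.*

*Proof.* Identify the hyperplane isometrically with $\mathbb R^d$. We may assume that the centres $z_1,\dots,z_J$ are distinct. We first build a convex function with a corner at every centre.

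For $h\in\mathbb R^J$ and $y\in[0,1]^d$, let $\psi(y)=\max_k(y\cdot z_k-h_k)$. Let $Y_k\subseteq[0,1]^d$ be the set where index $k$ attains the maximum. As in [1], we can choose $h$ so that every $Y_k$ has volume $1/J$. Indeed, the function $h\mapsto\int\psi+J^{-1}\sum_kh_k$ is unchanged when a constant is added to all $h_k$, and is coercive on $\{\min_kh_k=0\}$. It therefore has a minimiser, and its partial derivatives are $1/J-\operatorname{vol}Y_k$.

Put
$$f(x)=\max_{y\in[0,1]^d}\big(x\cdot y-\psi(y)\big).$$
This function is convex and $\sqrt d$-Lipschitz. We have $f(z_k)=h_k$, and every $y\in Y_k$ is a subgradient of $f$ at $z_k$. Each $Y_k$ has diameter at least $J^{-1/d}$.

Let $X_n$ be a sum of $n$ independent copies of $\zeta_1$. For any unit vector $u$ parallel to the hyperplane, $u\cdot\zeta_1$ is centred, bounded, and has variance at least $1/(2m)$. Comparing second and fourth moments gives $\mathbb E(u\cdot X_n)^+\ge c\sqrt n$. Choose $n=O(\Lambda^2)$ so that this is at least $3\Lambda$ for all such $u$.

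Suppose that $|x-z_k|\le\Lambda$, and let $y_0$ be a subgradient of $f$ at $x$. Choose $y\in Y_k$ with $|y-y_0|\ge J^{-1/d}/2$, and let $u$ be the direction of $y-y_0$. The function $F(v)=f(v)-f(x)-y_0\cdot(v-x)$ is non-negative and has subgradient $y-y_0$ at $z_k$. So $F(v)\ge\big((y-y_0)\cdot(v-z_k)\big)^+$, and
$$\mathbb Ef(x+X_n)-f(x)=\mathbb EF(x+X_n)\ge|y-y_0|\big(\mathbb E(u\cdot X_n)^+-\Lambda\big)\ge\Lambda J^{-1/d}.$$

Now let $g(x)=n^{-1}\sum_{l=0}^{n-1}\mathbb Ef(x+X_l)$, which is again convex and $\sqrt d$-Lipschitz. By telescoping,
$$\mathbb Eg(x+\zeta_1)-g(x)=\frac{\mathbb Ef(x+X_n)-f(x)}n.$$
This is non-negative everywhere, and at least $cJ^{-1/d}/\Lambda$ on the balls.

Let $H=\lfloor D/8\rfloor$. Write $\mathbb E'$ for expectation conditional on there being no block in the first $H$ turns, an event of probability at least $7/8$. Under this conditioning the owners keep their law, $\xi_t$ remains conditionally centred, and (11) loses at most a factor $8/7$. Each $V_t$ lies in the balls with conditional probability at least $3/8$.

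Apply Jensen's inequality to $\xi_t$ in (10), and the Lipschitz bound to $p-Q_t$. For $1\le t\le H$ we obtain
$$\mathbb E'g(V_t)-\mathbb E'g(V_{t-1})\ge cJ^{-1/d}/\Lambda-C\varepsilon.$$
On the other hand, $\zeta_t$ and $\xi_t$ are martingale differences, so (10) and (11) give
$$\mathbb E'g(V_H)-\mathbb E'g(V_0)\le\sqrt d\;\mathbb E'|V_H-V_0|\le C\big(\sqrt H+H\varepsilon+\sqrt{HD}\,\varepsilon\big)\le CH\varepsilon.$$
Therefore $J^{-1/d}/\Lambda\le C\varepsilon$, as required. ∎

### 4.3 Balances Are Densely Packed

Let $K=20m$, and define
$$G_p=\{s\in S:|Q(s,1)-p|\le K\varepsilon\}.$$
By (11) and $p_1\ge1/(2m)$, we have $\pi(G_p)\ge1-2m/K^2$. For an integer $q\ge1$, call $p$ *$q$-generic* if $|a-kp|>2Kq\varepsilon$ for all $a\in\mathbb Z^m$ and all $k\in\{1,\dots,q\}$.

**Lemma 5.** *Suppose that $p\in\mathcal P$ is $q$-generic, $2Kq\varepsilon<1$ and $2q(\rho+1/D)\le1/8$. Then $|G_p|\ge c\,q\,\varepsilon^{-d}$.*

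*Proof.* Choose a time $\tau$ uniformly from $\{q+1,\dots,2q\}$, independently of everything else. Let $a=\sum_{t\le\tau}e_{i_t}$. Let $\mathcal E$ be the event that all of the following hold:

- None of the first $2q$ turns is randomised or contains a block.
- $\big|\sum_{t\le\tau}(Q_t-p)\big|\le Kq\varepsilon$.
- $|a-\tau p|\le K\sqrt q$.
- $s_\tau\in G_p$.

By stationarity and Markov's inequality, these fail with probabilities at most $1/8$, $2/K$, $2/K^2$ and $2m/K^2$. Hence $\Pr(\mathcal E)\ge3/4$. On $\mathcal E$, equation (10) gives
$$|V_\tau-V_0-(a-\tau p)|\le Kq\varepsilon,\qquad|V_\tau-V_0|\le2K\sqrt q.$$

We claim that, on $\mathcal E$, the states $s_0$ and $s_\tau$ determine $a$. Two possibilities $a$ and $a'$, with coordinate sums $\tau\ge\tau'$, would satisfy
$$|(a-a')-(\tau-\tau')p|\le2Kq\varepsilon<1.$$
Genericity forces $\tau=\tau'$, and then integrality forces $a=a'$.

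For $p\in\mathcal P$, the largest atom of a multinomial distribution with $\tau$ trials is $O(\tau^{-d/2})$. So $a$ takes each value with probability at most $Cq^{-1-d/2}$. Since $a$ is independent of $s_0$, all states $s,s'$ satisfy
$$\Pr(\mathcal E,\ s_\tau=s'\mid s_0=s)\le Cq^{-1-d/2}.$$

Call $s$ *crowded* if $\Pr(\mathcal E\mid s_0=s)\ge1/2$. Crowded states have $\pi$-probability at least $1/2$. For each crowded $s$, at least $cq^{1+d/2}$ states of $G_p$ have balances within $2K\sqrt q$ of $V(s)$.

Take a maximal family of crowded states whose balances are pairwise more than $\Lambda=4K\sqrt q$ apart, and let $J$ be its size. The corresponding subsets of $G_p$ are disjoint, so $|G_p|\ge cJq^{1+d/2}$. By maximality, the balls of radius $\Lambda$ around these balances contain the balances of all crowded states. Lemma 4 gives $Jq^{d/2}\ge c\varepsilon^{-d}$, and the lemma follows. ∎

### 4.4 Counting the States

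*Proof of Theorem 5.* Let $q=\lfloor c_0\min\{1/\rho,\varepsilon^{-d/m}\}\rfloor$ for a small constant $c_0>0$. We measure subsets of $\mathcal P$ by the volume of their first $d$ coordinates.

Suppose first that $q\ge1$. The numerical conditions of Lemma 5 hold because $q\varepsilon$, $q\rho$ and $q/D$ are all at most $c_0$. For each $k$, the set of $p$ with $kp$ within $2Kq\varepsilon$ of $\mathbb Z^m$ has volume at most $(4Kq\varepsilon)^d$. So the distributions that are not $q$-generic have volume at most
$$q(4Kq\varepsilon)^d\le(4K)^dc_0^m.$$
For small $c_0$, Lemma 5 therefore applies on at least half of $\mathcal P$.

If $q=0$, apply Lemma 4 to the unit balls around the balances of the states in $G_p$. This gives $|G_p|\ge c\varepsilon^{-d}$ for every $p\in\mathcal P$.

A fixed state belongs to $G_p$ only for a set of $p$ of volume at most $(2K\varepsilon)^d$. In both cases, then,
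$$(2K\varepsilon)^d\,|S|\ge\int_{\mathcal P}|G_p|\,dp\ge c(q+1)\varepsilon^{-d}.$$
Substituting $\varepsilon^2=\Theta(1/N)$ proves the theorem. ∎

Some restriction such as $N\le\kappa D$ is necessary. By (5), PPLNS with parameter $\lceil D\rceil$ is no riskier than RPPLNS with any parameter $N$, however large.

## 5 Conclusion and Future Work

For a fixed number of miners and $N=O(D)$, we have found the order of the smallest hop-proof, budget-balanced pool that is no riskier than RPPLNS, at every coin rate. Matching the state space of RPPLNS up to a constant requires randomising in a constant fraction of turns. Giving up randomness entirely costs $\frac{m-1}{2m}\log_2N+O(1)$ additional bits of memory. Three questions remain.

### 5.1 Many Miners

Our constants depend on $m$, and the analysis of the Farey pool needs $L$ to be large in terms of $m$. We do not know how much randomisation saves when $m$ grows with $N$.

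### 5.2 Counting Random Bits

The coin rate counts how often a pool consults a source of randomness, such as a public beacon. One could instead limit the entropy used per turn. Theorem 5 does not settle that trade-off, because a pool could toss a heavily biased coin in every turn.

### 5.3 Incentives to Hoard

Our lower bound continues to hold if incentive constraints are added, but our constructions may not meet them. It would be useful to know whether resistance to hoarding increases the exponent in (1).
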